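# One-Shot Noise Is Asymptotically Optimal for Proximity-Certified Unlearning of Overparameterized Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Dolgova and Stich certify unlearning from a bound $\Delta$ on the distance between the trained and retrained models, and they spread the noise over parameter blocks to protect utility. We ask how much any algorithm can gain if it sees the trained model and makes $T$ black-box, full-gradient queries to the retained loss.

For quadratic losses in a high-dimensional limit, the least attainable loss $E^\star$ satisfies
$$\frac1{E^\star}=\frac1{E_{\rm ret}}+\frac1{E_{\rm noise}}.$$
Here $E_{\rm ret}$ is the loss of retraining, and $E_{\rm noise}$ is the loss of adding Gaussian noise once and then fine-tuning. The formula holds spectrum by spectrum, provided there are many flat directions, no eigenvalue dominates, and either the model's flat component or $\varepsilon$ is large. A single noise injection attains it. The block-wise method, with its prescribed parameters and preset fine-tuning, loses a factor of at least $4$ for any number of blocks.

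We also find the worst-case loss, with its leading constant, for smooth quadratics and for convex Lipschitz losses when $T^2\log T+\varepsilon=o(d)$. An example shows that the formula can fail without flat directions.

## 1 Introduction

Certified unlearning turns a trained model into one that is $(\varepsilon,\delta)$-indistinguishable from a model built without the deleted data. Noisy fine-tuning (NFT) [2] does this for arbitrary losses, but its noise can destroy accuracy.

Dolgova and Stich [1] identify two obstacles. The first is a lower bound on the noise, proved within one Rényi analysis. The second is a thought experiment suggesting that a certificate valid for all initializations leaves no advantage over retraining. Their method, Block-wise NFT, injects noise into one subspace at a time and calibrates it to the distance $\Delta$ between the trained and retrained models. As they point out, neither obstacle is established as an impossibility theorem. A better schedule or analysis could therefore be much better.

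We settle this question in a black-box model with many flat directions. Such directions occur in least squares with more parameters than examples, where the trained model may already minimize the retained loss. The closest earlier lower bound, by Van Waerebeke et al. [3], identifies a regime of strongly convex problems in which unlearning cannot beat retraining by more than a constant factor. In our model we obtain the whole trade-off, including its leading constant.

- **Noise lower bound.** For any loss with many flat directions, we bound the noise in the output of every certified algorithm. The bound matches the Gaussian mechanism when the model's flat component or $\varepsilon$ is large (Theorem 3.2).
- **Optimal loss.** For quadratics satisfying (A1)–(A3) below, the optimum is $(1+o(1))E^\star$, and one noise injection attains it (Theorem 4.1). No method improves on the better of the two baselines by more than a factor $2+o(1)$.
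- **Worst-case speedup.** Suppose $T^2\log T+\varepsilon=o(d)$. For smooth quadratics and for convex Lipschitz losses, the trained model is worth a reduction of the initial distance from $R$ to $(R^{-2}+\mu^2/(d\Delta^2))^{-1/2}$, where $\mu$ is the Gaussian-mechanism parameter (Theorem 4.3).
- **Comparisons.** With its prescribed parameters and preset fine-tuning, Block-wise NFT has loss at least $(4-o(1))E^\star$ (Proposition 5.1). Without flat directions, reusing the noise as a probe can beat $E^\star$ by an arbitrarily large factor (Proposition 5.2).

Appendix A discusses related work.

## 2 Preliminaries and Problem Statement

**Setup.** Let $f:\mathbb R^d\to\mathbb R$ be the retained loss, normalized so that $\min f=0$. The retrained model $u$ minimizes $f$. The trained model is $\hat x=u+h$, where $\|h\|\le\Delta$. Training is deterministic, so the discrepancy $\Delta(\rho)$ of [1] is at most $\Delta$ for every $\rho$.

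The loss is constant along a subspace $K$ of dimension $m$. A query at $z$ returns $f(z)$ and $\nabla f(z)\in K^\perp$. For nonsmooth convex $f$, we fix a measurable choice of subgradient that depends only on the projection of $z$ onto $K^\perp$. We write $P_V$ for the orthogonal projection onto $V$, and put $n=T+1$.

Black-box access is modelled by hiding an orthogonal matrix $O$. The rotated loss is $f_O(z)=f(O^\top z)$, with gradient $O\nabla f(O^\top z)$.

**Definition 2.1 (Unlearner).** A *$T$-query unlearner* is a measurable randomized algorithm that receives $O\hat x$, makes $T$ adaptive queries to $f_O$ at arbitrary points, and returns a point. It may depend on $f$ and $u$, but not on $O$ or $h$. A guarantee on its loss must hold for all $O$ and all $\|h\|\le\Delta$.

**Definition 2.2 (Proximity certificate).** The unlearner is *certified* if, for every $O$, there is a law $Q_O$ such that for all $\|h\|\le\Delta$ and all Borel sets $\mathcal S$,
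$$\Pr[\text{output}\in\mathcal S]\le e^\varepsilon Q_O(\mathcal S)+\delta,\qquad Q_O(\mathcal S)\le e^\varepsilon\Pr[\text{output}\in\mathcal S]+\delta .$$

This is the guarantee of [1], with an arbitrary reference law allowed. Only the output must be private. With full gradients, the model includes every block schedule, clipping rule and fine-tuning phase. Like the method of [1], the unlearner does not see the forget set or the initialization used in training.

**Remark 2.3.** Our lower bounds use only $h\in K$ with $h\perp u$ and $\|h\|=\Delta$. For quadratic $f$ with $K$ the kernel of its Hessian, such pairs arise from deleting one example. Gradient descent with a small step, started at $P_Ku$, converges to $u$ on $f$. From the same start it converges to $u+h$ on $f(x)+\frac12(\langle h,x\rangle-\Delta^2)^2$.

**The Gaussian parameter.** Let $\Phi$ be the standard normal distribution function. Let $\mu=\mu(\varepsilon,\delta)$ be the largest number such that
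$$\Phi(\mu-t)\le e^\varepsilon\Phi(-t)+\delta\quad\text{for all }t\in\mathbb R. \tag{1}$$
Adding $\mathcal N(0,\sigma^2I)$ makes all points at distance at most $\Delta$ indistinguishable at level $(\varepsilon,\delta)$ exactly when $\sigma\ge\Delta/\mu$ [4]. For fixed $\delta$, we have $\mu^2\sim2\varepsilon$ as $\varepsilon\to\infty$.

**Limits.** Limits are taken along a sequence of problems. Throughout, $\delta\in(0,1)$ is fixed, and $\varepsilon\ge0$ is either fixed or tends to infinity. Every other quantity may vary.

## 3 Algorithm Motivation

### 3.1 Necessity of the full Gaussian noise

Under a random rotation, every algorithm builds its output from the trained model, Gaussian vectors and gradients. The following lemma is a version of a known reduction; see Chewi et al. [5].

**Lemma 3.1 (Normal form).** *Let $2T+1<d$, fix $\hat x$, and draw $O$ uniformly. Let $z_1,\dots,z_T$ and $Y=z_n$ be the queries and the output, multiplied by $O^\top$. On an extension of the probability space, there are independent $g_1,\dots,g_n\sim\mathcal N(0,I_d)$ such that*
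$$z_t\in\operatorname{span}\{\hat x,\ g_1,\dots,g_t,\ \nabla f(z_1),\dots,\nabla f(z_{t-1})\}\qquad(t\le n).$$

In particular,
$$Y=w\hat x+\sum_{j=1}^n c_jg_j+\text{a combination of the gradients}. \tag{2}$$
The coefficients $w$ and $c=(c_j)$ are random and may depend on the $g_j$. If $m>n$ and $P_K\hat x\ne0$, projecting onto $K$ determines them almost surely.

We will assume:

**(A1) Many flat directions:** $n+\varepsilon=o(m)$.

**Theorem 3.2 (Noise lower bound).** *Assume (A1), and consider any certified $T$-query unlearner. Draw $O$ uniformly. Independently, draw $h$ uniformly from the sphere of radius $\Delta$ in a hyperplane of $K$ orthogonal to $u$. For every $\eta>0$, there are constants $C$ and $\vartheta<1$ such that, far enough along the sequence,*
$$w\le\left((1+\eta)\frac{\mu}{\Delta}+\frac{C\sqrt n}{\sqrt{\Delta^2+\|P_Ku\|^2}}\right)\|c\| \tag{3}$$
*with probability at least $1-\vartheta$. If $\varepsilon\to\infty$, then $\vartheta$ may be any number in $(\delta,1)$.*

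Appendix B proves both statements and gives a finite-dimensional form of the theorem.

**Interpretation.** The output keeps a fraction $w$ of the trained model and carries noise of scale $\|c\|$. The Gaussian mechanism would use $\|c\|=w\Delta/\mu$. When the second term in (3) is negligible, no algorithm can reliably use less. Unlike Theorem 3.1 of [1], this conclusion does not depend on how privacy is analyzed.

### 3.2 Two baselines for quadratic losses

Now let $f(x)=\frac12(x-u)^\top H(x-u)$, with $H\succeq0$ and $K=\ker H$. Let $\mathcal P_T$ be the set of real polynomials $p$ of degree at most $T$ with $p(0)=1$. Define
$$E_{\rm ret}=\min_{p\in\mathcal P_T}\tfrac12u^\top Hp(H)^2u,\qquad E_{\rm noise}=\frac{\Delta^2}{\mu^2}\min_{p\in\mathcal P_T}\tfrac12\operatorname{tr}\big(Hp(H)^2\big),$$
and call the minimizers $p_{\rm ret}$ and $p_{\rm noise}$.

The first value is the loss after $T$ conjugate-gradient steps from the origin. The second is the expected loss after perturbing a minimizer once and applying the best preset polynomial iteration. We assume both are positive, and set
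$$E^\star=E^\star(T)=\min_{w\in\mathbb R}\big[(1-w)^2E_{\rm ret}+w^2E_{\rm noise}\big]=\big(E_{\rm ret}^{-1}+E_{\rm noise}^{-1}\big)^{-1}. \tag{4}$$

The influence of a single eigenvalue is measured by
$$\tau=\sup\left\{\frac{\|Hq(H)^2\|_{\rm op}}{\operatorname{tr}(Hq(H)^2)}:\ \deg q\le T,\ Hq(H)\neq0\right\}.$$
Our remaining assumptions are:

**(A2) No dominant eigenvalue:** $\tau\,(n\log(n+1)+\varepsilon)\to0$.

**(A3) Large flat component or large budget:** $\sqrt n\,\Delta/\sqrt{\Delta^2+\|P_Ku\|^2}=o(\mu)$.

**Discussion.** If every positive eigenvalue has multiplicity at least $d'$, then $\tau\le1/d'$. For fixed $T$, we also have $\tau=O(1/\operatorname{rank}H)$ if the positive eigenvalues are bounded and their distribution converges to a law with infinite support. This is because the normalized trace then converges to a positive definite form in the coefficients of $q$.

Assumption (A3) holds if $\|P_Ku\|\gg\Delta\sqrt n$. Under gradient descent, $P_Ku$ is the flat part of the initialization. If $\varepsilon\gg n$, then (A3) holds for every $u$.

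## 4 Algorithm

### 4.1 One-shot noise with polynomial repair

The algorithm computes the weighted average of the two baselines that (4) suggests. Horner's rule lets both share the same $T$ queries.

> **Algorithm 1.** Put $\sigma=\Delta/\mu$ and $w_\star=E_{\rm ret}/(E_{\rm ret}+E_{\rm noise})$. Define
> $$A=w_\star p_{\rm noise},\qquad B=1-A-(1-w_\star)p_{\rm ret},$$
> with coefficients $A_j$ and $B_j$. Note that $B_0=0$.
>
> 1. Draw $g\sim\mathcal N(0,I_d)$. Set $z=\hat x+\sigma g$ and $y=A_Tz$.
> 2. For $j=T,\dots,1$, set $y\leftarrow A_{j-1}z-B_j\nabla f(-y/B_j)$.
> 3. Return $y$.

Since $-B_j\nabla f(-y/B_j)=H(y+B_ju)$, the output is $A(H)z+B(H)u$. If $B_j=0$ for some $j\ge1$, replace it by a small nonzero number. This moves the output by an arbitrarily small deterministic vector, which we absorb into the $o(1)$ below.

The coefficients use the eigenvalues of $H$ and the norm of $u$ in each eigenspace. Section 4.4 gives worst-case optimal algorithms that do not need this information.

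### 4.2 Theoretical guarantees

**Theorem 4.1 (Optimal loss).** *Let $f$ be quadratic, and assume (A1)–(A3).*

1. *Algorithm 1 is certified and has loss at most $(1+o(1))E^\star(T)$ with probability $1-o(1)$.*
2. *If a certified $T$-query unlearner has loss at most $\alpha$ with probability $1-o(1)$, then $\alpha\ge(1-o(1))E^\star(T)$. If $\varepsilon\to\infty$, any fixed success probability greater than $\delta$ gives the same conclusion.*
3. *If (A2) holds only after the $r$ largest eigenvalues are set to zero, then part 2 holds with $E^\star(T+r)$.*

Since $E^\star\ge\frac12\min(E_{\rm ret},E_{\rm noise})$, the better baseline is within a factor $2+o(1)$ of optimal. Part 3 shows that each large outlier in the spectrum costs the lower bound at most one query.

### 4.3 Proof of Theorem 4.1

An unlearner chooses its coefficients after seeing the gradients. We therefore need an estimate that holds for all polynomials at once. It is proved in Appendix B.3.

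**Lemma 4.2.** *Let $g_1,\dots,g_n$ be independent standard Gaussian vectors, and let $\eta\in(0,1)$. With probability at least $1-3n^2\exp\big(-\frac{\eta^2}{8\tau(n+2)}\big)$, all polynomials $q_0,\dots,q_n$ of degree at most $T$ satisfy*
$$\Big\|H^{1/2}\Big(q_0(H)u+\sum_{j=1}^nq_j(H)g_j\Big)\Big\|^2\ge(1-\eta)\Big(u^\top Hq_0(H)^2u+\sum_{j=1}^n\operatorname{tr}\big(Hq_j(H)^2\big)\Big).$$

*Proof of part 1.* The output is a post-processing of the Gaussian mechanism. It is therefore certified, with its law at $h=0$ as the reference. The algorithm commutes in law with rotations, so take $O=I$. Then
$$Y-u=\big[w_\star\sigma p_{\rm noise}(H)g-(1-w_\star)p_{\rm ret}(H)u\big]+w_\star p_{\rm noise}(H)h .$$

Write $|x|_H=(\frac12x^\top Hx)^{1/2}$. The bracket has mean square $E^\star$ in this seminorm. The definition of $\tau$ gives
$$|w_\star\sigma p_{\rm noise}(H)x|_H\le\sqrt{\tau E^\star}\,\|x\|\quad\text{for all }x.$$
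Gaussian concentration and $\|h\|/\sigma\le\mu$ now give
$$f(Y)\le\big(1+\sqrt\tau(\mu+\ell)\big)^2E^\star$$
with probability at least $1-e^{-\ell^2/2}$. Use (A2), and let $\ell\to\infty$ slowly.

*Proof of part 2.* Draw $O$ and $h$ as in Theorem 3.2, so that $Hh=0$. Lemma 3.1 and induction on $t$ give
$$z_t-u=w_th+q_{t,0}(H)u+\sum_{j\le t}q_{t,j}(H)g_j,\qquad\deg q_{t,j}\le t-1 .$$
Indeed, $\nabla f(z_s)=H(z_s-u)$ removes $h$ and multiplies each polynomial by its variable. Gradients thus contribute no constant terms. At $t=n$, the constant terms are $q_{n,0}(0)=w-1$ and $q_{n,j}(0)=c_j$.

Fix $\eta\in(0,1)$. By (A2), Lemma 4.2 applies with probability $1-o(1)$. Normalizing each polynomial with nonzero constant term gives
$$f(Y)\ge(1-\eta)\Big[(1-w)^2E_{\rm ret}+\frac{\mu^2\|c\|^2}{\Delta^2}E_{\rm noise}\Big]. \tag{5}$$

By (A3), inequality (3) eventually implies $\mu\|c\|/\Delta\ge\max(w,0)/(1+2\eta)$. Combining this with (4) and (5),
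$$f(Y)\ge\frac{1-\eta}{(1+2\eta)^2}E^\star$$
with probability at least $1-\vartheta-o(1)$. This event eventually intersects $\{f(Y)\le\alpha\}$. When $\varepsilon\to\infty$, choose $\vartheta$ between $\delta$ and the success probability. Since $\eta$ is arbitrary, the claim follows.

*Proof of part 3.* Let $H'$ be $H$ with its largest eigenvalues $\lambda_1,\dots,\lambda_r$ set to zero. Then $f(Y)\ge|Y-u|_{H'}^2$ and $H'^{1/2}q(H)=H'^{1/2}q(H')$. Hence (5) holds with the baselines of $H'$.

For $p\in\mathcal P_T$, the polynomial $p(\lambda)\prod_{i\le r}(1-\lambda/\lambda_i)$ belongs to $\mathcal P_{T+r}$. It vanishes at the removed eigenvalues and is bounded in absolute value by $|p|$ at the others. So the degree-$T$ baselines of $H'$ are at least the degree-$(T+r)$ baselines of $H$. ∎

### 4.4 Worst-case speedup over retraining

Define the *effective radius* by
$$\frac1{R_{\rm eff}^2}=\frac1{R^2}+\frac{\mu^2}{d\Delta^2}.$$

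**Theorem 4.3.** *Assume $n^2\log(n+1)+\varepsilon=o(d)$, and let $R,\Delta>0$ be arbitrary. Consider instances with $\|u\|\le R$. The least loss that a certified $T$-query unlearner can guarantee with probability $1-o(1)$ is*
$$(1+o(1))\frac{\beta R_{\rm eff}^2}{2(2T+1)^2}\quad\text{over convex quadratics with }\|H\|_{\rm op}\le\beta,$$
$$(1+o(1))\frac{LR_{\rm eff}}{\sqrt{T+1}}\quad\text{over convex }L\text{-Lipschitz losses}.$$
*Both values are attained by adding noise once, shrinking toward the origin, and running a standard optimizer.*

The proof is in Appendix B.4. With $R$ in place of $R_{\rm eff}$, these are the classical optimal guarantees for training from scratch [6, 7].

**Implication.** If $\Delta$ is of order $R$, as under model clipping, then $R_{\rm eff}\sim R$. For these classes, the conclusion of the thought experiment in [1] is therefore a theorem, even for budgets as large as $\varepsilon=o(d)$. Proximity does not automatically remove the obstacle: there is still no asymptotic gain when $\Delta\gg\mu R/\sqrt d$.

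## 5 Comparisons

### 5.1 Block-wise NFT vs. the optimum

Block-wise NFT fixes $k$ orthogonal blocks and updates each in turn for $T_0$ steps. It uses step size $\gamma$, weight decay $\lambda_{\rm w}\in(0,1/\gamma)$, and clipping radius $C_1/\sqrt k$ per block. Put $C_0=\Delta/2$ and $\varepsilon=\varepsilon_{\rm R}+\log(1/\delta)/(q-1)$, where $q>1$ is the Rényi order. The minimal noise variance and step count prescribed in [1, Theorem 3.1 and Section 4.4] satisfy
$$\sigma_0^2=\gamma(2-\gamma\lambda_{\rm w})\frac{2q}{\varepsilon_{\rm R}}(1+w_0)C_0C_1,\qquad w_0:=1-\frac{\lambda_{\rm w}C_0}{C_1}=(1-\gamma\lambda_{\rm w})^{T_0}\in(0,1).$$

**Proposition 5.1.** *Let $f$ be quadratic, and assume (A2). Follow this noisy phase by any fine-tuning map $x\mapsto u+p(H)(x-u)$, with $p\in\mathcal P_T$ chosen in advance. For every $k$ and every choice of blocks, the loss is at least $(4-o(1))E^\star(T)$ with probability $1-o(1)$.*

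This covers full-batch gradient descent and momentum with preset schedules and no weight decay during fine-tuning. The $kT_0$ noisy steps are not charged to $T$.

*Proof.* Unrolling the updates gives $x=w_0\hat x+sg+D$, with $g$ standard Gaussian. In each block, the accumulated gradient term has norm at most $C_1(1-w_0)/(\lambda_{\rm w}\sqrt k)=C_0/\sqrt k$. Hence $\|D\|\le\Delta/2$. The accumulated variance is
$$s^2=\frac{\sigma_0^2(1-w_0^2)}{\gamma\lambda_{\rm w}(2-\gamma\lambda_{\rm w})}=(1+w_0)^2\Delta^2\frac{q}{2\varepsilon_{\rm R}} .$$

A Gaussian shift of $\sqrt{2\varepsilon_{\rm R}/q}$ standard deviations has order-$q$ Rényi divergence $\varepsilon_{\rm R}$. By the conversion used in [1], it satisfies $(\varepsilon,\delta)$, so this shift is at most $\mu$. Therefore $s\ge(1+w_0)\Delta/\mu$.

Put $N_p=\frac12\operatorname{tr}(Hp(H)^2)$. Lemma 4.2 gives, with probability $1-o(1)$,
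$$|p(H)((w_0-1)u+sg)|_H^2\ge(1-o(1))\big[(1-w_0)^2E_{\rm ret}+s^2N_p\big].$$
The remaining term satisfies $|p(H)(w_0h+D)|_H\le\frac32\Delta\sqrt{\tau N_p}=o(s\sqrt{N_p})$. Thus the loss is at least
$$(1-o(1))\big[(1-w_0)^2E_{\rm ret}+(1+w_0)^2E_{\rm noise}\big].$$
Cauchy–Schwarz applied to $2=(1-w_0)+(1+w_0)$ shows that the bracket is at least $4E^\star$. ∎

### 5.2 Losses without flat directions

If $H$ is invertible, the gradient at $\hat x$ carries information about $h$. An algorithm can then choose the sign of its noise so as to cancel $h$ to first order. The sign rule below is the one in the Barker proposal [8].

**Proposition 5.2.** *Fix an odd $T\ge3$ and $2T-1$ distinct positive numbers. Let $H$ have these eigenvalues with equal multiplicities, and let $d\to\infty$. There are constants $C,c_0>0$, depending only on the eigenvalues, such that for $\varepsilon=0$ and $\delta\le1/2$:*

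- *some certified $T$-query unlearner has loss at most $Cd\Delta^2/\delta$ with probability $1-o(1)$;*
- *$E^\star(2T-2)\ge c_0d\Delta^2/\delta^2$ whenever $u$ is large enough in every eigenspace.*

For small $\delta$, this unlearner beats the formula even when the formula is given nearly twice as many queries.

*Proof.* The polynomial $\big(1-\prod_i(1-\lambda/\lambda_i)\big)/\lambda$, with the product over the distinct eigenvalues, has degree $2T-2$. It equals $1/\lambda$ on the spectrum. Since $T-1$ is even, it factors as $q_1q_2$ with real factors of degree $T-1$. Thus $q_1(H)^{-1}=q_2(H)H$.

Put $\sigma=\Delta\|q_1(H)^{-1}\|_{\rm op}/\sqrt{2\delta}$ and $a=q_1(H)^{-1}h/\sigma$, so that $\|a\|^2\le2\delta$. Draw a standard Gaussian $g$. One query gives $\nabla f(\hat x)=Hh$. Another $T-1$ queries give $Hg,\dots,H^{T-1}g$, because $\nabla f(\hat x+x)-\nabla f(\hat x)=Hx$.

The algorithm can therefore compute $\langle g,a\rangle=\langle q_2(H)g,Hh\rangle/\sigma$. It draws $s\in\{\pm1\}$ with probability proportional to $e^{-s\langle g,a\rangle}$, and returns
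$$Y=\hat x+s\sigma q_1(H)g=u+\sigma q_1(H)(a+sg).$$

Let $\phi_d$ be the standard Gaussian density. The density of $sg$ is $\phi_d(z)e^{-\langle z,a\rangle}/\cosh\langle z,a\rangle$. So the density of $a+sg$ is
$$\phi_d(y)\,\frac{e^{\|a\|^2/2}}{\cosh\langle y-a,a\rangle}\le e^\delta\phi_d(y).$$
Hence $Y$ is within total variation distance $1-e^{-\delta}\le\delta$ of $\mathcal N(u,\sigma^2q_1(H)^2)$, which does not depend on $h$. The loss bound holds whenever $\|g\|^2\le2d$.

For the second claim, no polynomial in $\mathcal P_{2T-2}$ vanishes at $2T-1$ points. Also $\mu(0,\delta)=O(\delta)$. Therefore $E_{\rm noise}\ge2c_0d\Delta^2/\delta^2$ at degree $2T-2$, and $E_{\rm ret}\ge E_{\rm noise}$ for large enough $u$. ∎

## 6 Conclusion

For quadratics satisfying (A1)–(A3), no noise schedule improves asymptotically on a single injection followed by optimal repair. In the two worst-case classes of Theorem 4.3, a proximity certificate helps only once $\Delta$ is of order $\mu R/\sqrt d$ or smaller.

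These results concern retained loss under black-box, full-gradient access. They do not bound the test accuracy of a particular network. They also leave room for methods that use the architecture, individual examples, the forget set or stored checkpoints. The optimal loss for a given invertible Hessian remains open.

## References

[1] P. Dolgova and S. U. Stich. Sequential subspace noise injection prevents accuracy collapse in certified unlearning. arXiv:2601.05134, 2026.

[2] A. Koloskova, Y. Allouah, A. Jha, R. Guerraoui and S. Koyejo. Certified unlearning for neural networks. ICML, 2025.

[3] M. Van Waerebeke, M. Lorenzi, G. Neglia and K. Scaman. When to forget? Complexity trade-offs in machine unlearning. arXiv:2502.17323, 2025.

[4] B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: analytical calibration and optimal denoising. ICML, 2018.

[5] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.

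[6] A. S. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity*, 1992.

[7] Y. Drori and M. Teboulle. An optimal variant of Kelley's cutting-plane method. *Mathematical Programming*, 2016.

[8] S. Livingstone and G. Zanella. The Barker proposal: combining robustness and efficiency in gradient-based MCMC. *JRSS B*, 2022.

[9] M. Van Waerebeke, M. Lorenzi, K. Scaman, E. M. El Mhamdi and G. Neglia. Variance-reduced $(\varepsilon,\delta)$-unlearning using forget set gradients. arXiv:2602.14938, 2026.

[10] N. Doikov and A. Koloskova. On optimization complexity of second-order certified unlearning. arXiv:2607.20192, 2026.

[11] M. Regehr, G. Kamath and A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.

[12] J. L. Block, A. Mokhtari and S. Shakkottai. Machine unlearning under overparameterization. arXiv:2505.22601, 2025.

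[13] Y. Wei, A. Bienstock and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.

[14] C. E. Shannon. Probability of error for optimal codes in a Gaussian channel. *Bell System Technical Journal*, 1959.

[15] J. T. Ash and R. P. Adams. On warm-starting neural network training. NeurIPS, 2020.

[16] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[17] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

## A Related work

**Complexity of certified unlearning.** Van Waerebeke et al. [3] compare minimax unlearning and retraining times for strongly convex Lipschitz losses with stochastic gradients. Their upper bound also adds noise once and then fine-tunes. Shrinking and perturbing a warm start appears in [15]. Our contribution is the matching lower bound, for individual spectra and with the leading constant, together with the combination of baselines that attains it.

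Faster methods use forget-set gradients [9] or Hessians [10], both of which lie outside our model. Regehr et al. [11] give nearly tight statistical bounds, whereas we bound queries. Block et al. [12] observe that loss-gradient updates become vacuous at interpolating solutions. Our hard instances are of that kind.

**Techniques.** Wei et al. [13] show that, for small $\delta$, Gaussian noise is asymptotically optimal among additive mechanisms with a given mean squared error. Theorem 3.2 is a related statement for adaptive algorithms with gradient access. Its test uses circular cones, as in Shannon's sphere-packing bound [14]. Lemma 3.1 follows the rotation argument behind block Krylov reductions [5]. The Chebyshev construction in Appendix B.4 is classical [6].

## B Proofs

We use two standard Gaussian bounds. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\ell$ with probability at most $e^{-\ell^2/2}$. An $N\times n$ standard Gaussian matrix has operator norm above $\sqrt N+\sqrt n+\ell$ with probability at most $e^{-\ell^2/2}$ [16].

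### B.1 Proof of Lemma 3.1

Condition on the algorithm's seed. Let $\zeta_1,\dots,\zeta_n$ be fresh independent standard Gaussian vectors. Before step $t$, put
$$W=\operatorname{span}\{\hat x,\ g_s,\ \nabla f(z_s):s<t\}.$$
We reveal information in stages and maintain the following invariant. The revealed information determines the transcript, the vectors spanning $W$, and the restriction of $O$ to $W$. Given that information, $O$ is uniform among orthogonal maps with this restriction. Initially we reveal $O\hat x$.

The algorithm's next point $Oz_t$ is determined by the transcript. Since $\dim W\le2t-1<d$, we can choose from the revealed information a unit vector $\tilde v\perp OW$ with $Oz_t\in OW+\mathbb R\tilde v$. By the invariant, $v=O^\top\tilde v$ is conditionally uniform on the unit sphere of $W^\perp$. Hence
$$g_t=P_W\zeta_t+\|P_{W^\perp}\zeta_t\|\,v$$
is conditionally standard Gaussian, and $z_t\in W+\mathbb Rg_t$ almost surely.

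Reveal $\zeta_t$ and $v$. This determines $z_t$, $f(z_t)$ and $\nabla f(z_t)$. Then reveal $O\nabla f(z_t)$. Each revelation is either independent of $O$, or gives the image or preimage under $O$ of a vector already determined. Conditioning on it leaves $O$ uniform among the consistent maps, so the invariant persists. ∎

### B.2 Proof of Theorem 3.2

Put $\nu=m-2$ and $v=P_K\hat x$. Define $\varphi\in(0,\pi/2]$ by
$$\sin\varphi=\frac{\Delta}{\|v\|}=\frac{\Delta}{\sqrt{\Delta^2+\|P_Ku\|^2}}.$$
For $\theta$ uniform on the unit sphere of $\mathbb R^{\nu+1}$, the variable $Z=\sqrt\nu\,\theta_1/\sqrt{1-\theta_1^2}$ has Student's law with $\nu$ degrees of freedom. Write $S(t)=\Pr[Z>t]$.

**Proposition B.1 (Finite form).** *Let $m\ge n+2$ and $2T+1<d$. For $a,\ell>0$ and $b\in\mathbb R$, put*
$$\kappa=\sqrt n+\ell,\qquad M=(a+|b|\sin\varphi)\frac{\sqrt{\nu+1}+\kappa}{\sqrt\nu}+\kappa\sin\varphi .$$
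*With $O$ and $h$ drawn as in Theorem 3.2, every certified unlearner satisfies*
$$\Pr\big[w\Delta>M\|c\|\big]\le\frac{e^\varepsilon S(a+b)+\delta}{S(b)}+2e^{-\ell^2/2}. \tag{6}$$

*Proof.* Let $K'$ be the hyperplane of $K$ from which $h$ is drawn. Let $\hat u\in K$ be its unit normal, oriented so that $P_Ku=\|P_Ku\|\hat u$. Put $\hat h=h/\Delta$ and $V_0=K'\cap h^\perp$. Consider the cone
$$\mathcal C_h=\big\{y:\ \sqrt\nu\,\langle\hat h,y\rangle>(a+b)\|P_{V_0}y\|\big\}.$$

*Step 1: the certificate makes the cone unlikely.* For fixed $y$, the probability over $h$ that $y\in\mathcal C_h$ is $S(a+b)$ if $P_{K'}y\ne0$, and zero otherwise. Apply the certificate to $O\mathcal C_h$, then average over $h$ and over $O$. This gives
$$\Pr[Y\in\mathcal C_h]\le e^\varepsilon S(a+b)+\delta. \tag{7}$$

*Step 2: the flat noise has a uniform direction.* Let $V=K\cap v^\perp$, and write $P_KY=\hat wv+N$ with $N\in V$. Fix $h$, and let $U$ be an orthogonal map that is the identity on $V^\perp$. Replacing $O$ by $OU$ changes neither the input nor the oracle, and it replaces $Y$ by $U^\top Y$. Since $OU$ is also uniform, we may write $N=\|N\|\theta$. Given $h$, the vector $\theta$ is uniform on the unit sphere of $V$ and independent of $(\hat w,\|N\|)$.

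The space $V$ is the orthogonal sum of $V_0$ and the line through $\hat h\cos\varphi-\hat u\sin\varphi$. Take this vector as the first coordinate direction, and form $Z$ from $\theta$. Then
$$\sqrt\nu\,\langle\hat h,Y\rangle=\sqrt\nu\,\hat w\Delta+Z\cos\varphi\,\|P_{V_0}Y\|,\qquad\|P_{V_0}Y\|\le\|N\|.$$

Let $\mathcal G$ be the event $\sqrt\nu\,\hat w\Delta>(a+|b|\sin\varphi)\|N\|$. Because $|b|\sin\varphi+b\cos\varphi\ge b$, the events $\mathcal G$ and $\{Z>b\}$ together imply $Y\in\mathcal C_h$. They are independent, so (7) gives
$$\Pr[\mathcal G]\,S(b)\le e^\varepsilon S(a+b)+\delta.$$

*Step 3: small coefficients imply $\mathcal G$.* By (2),
$$N=\sum_jc_jP_Vg_j,\qquad\hat w=w+\sum_jc_j\frac{\langle g_j,v\rangle}{\|v\|^2}.$$
Outside an event of probability $2e^{-\ell^2/2}$, the two Gaussian bounds give, for all $c$ at once,
$$\|N\|\le(\sqrt{\nu+1}+\kappa)\|c\|,\qquad\hat w\Delta\ge w\Delta-\kappa\sin\varphi\,\|c\|.$$
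Under these bounds, $w\Delta>M\|c\|$ implies $\mathcal G$. This proves (6). ∎

To deduce the theorem, take $a=(1+\eta/2)\mu$, with constants $b$ and $\ell$ chosen below. By (A1), eventually $M\le(1+\eta)\mu+C\sqrt n\sin\varphi$ for a constant $C$. It remains to bound the right side of (6).

If $\varepsilon$ is fixed, then $a>\mu$. By (1), some $b$ satisfies $\Phi(-b)>e^\varepsilon\Phi(-a-b)+\delta$. Since $S(t)\to\Phi(-t)$, the right side of (6) has a limit below $1$ once $\ell$ is large enough.

Now let $\varepsilon\to\infty$. The variable $1-\theta_1^2$ has the Beta$(\nu/2,1/2)$ law. Rescaling its integral gives $\Pr[1-\theta_1^2\le x]\le x^{\nu/2}$, and hence
$$S(t)\le(1+t^2/\nu)^{-\nu/2}\qquad(t\ge0).$$
Eventually $a+b\ge\sqrt{(2+\eta)\varepsilon}$. Since $\varepsilon=o(\nu)$, it follows that $e^\varepsilon S(a+b)\to0$. The right side of (6) therefore tends to $\delta/\Phi(-b)+2e^{-\ell^2/2}$. Taking $-b$ and $\ell$ large makes this smaller than any given $\vartheta>\delta$. ∎

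### B.3 Proof of Lemma 4.2

We use two results from [17].

- For fixed $d_1\times d_2$ matrices $F_i$ and independent standard Gaussians $\gamma_i$,
$$\Pr\Big[\Big\|\sum_i\gamma_iF_i\Big\|_{\rm op}\ge t\Big]\le(d_1+d_2)e^{-t^2/(2s)},$$
where $s$ bounds the operator norms of both $\sum_iF_iF_i^\top$ and $\sum_iF_i^\top F_i$.
- For independent symmetric matrices $X_i$ and $\theta>0$,
$$\Pr\Big[\lambda_{\min}\Big(\sum_iX_i\Big)\le t\Big]\le e^{\theta t}\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{-\theta X_i}\Big).$$

Work in an eigenbasis of $H$. As $q$ ranges over polynomials of degree at most $T$, the vectors $(\sqrt{\lambda_i}\,q(\lambda_i))_i$ and $(\sqrt{\lambda_i}\,q(\lambda_i)u_i)_i$ form two subspaces, each of dimension at most $n$. Choose matrices whose columns are orthonormal bases of these subspaces. Call their rows $\xi_i$ and $\psi_i$ respectively. Then
$$\sum_i\xi_i\xi_i^\top=I,\qquad\sum_i\psi_i\psi_i^\top=I,\qquad\|\xi_i\|^2\le\tau.$$

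Put $G_i=(g_{1,i},\dots,g_{n,i})$ and $v_i=\xi_i\otimes G_i$. In these bases, the claim reads
$$\sum_i\big(\langle\psi_i,x\rangle+\langle v_i,y\rangle\big)^2\ge(1-\eta)(\|x\|^2+\|y\|^2)\quad\text{for all }x,y.$$
It suffices to show that $\|\sum_i\psi_iv_i^\top\|_{\rm op}\le\eta/2$ and $\sum_iv_iv_i^\top\succeq(1-\eta/2)I$.

The first matrix is a Gaussian series. Its two variance matrices are
$$n\sum_i\|\xi_i\|^2\psi_i\psi_i^\top\qquad\text{and}\qquad\Big(\sum_i\|\psi_i\|^2\xi_i\xi_i^\top\Big)\otimes I_n.$$
Both have norm at most $\tau n$. The first condition therefore fails with probability at most $2n^2e^{-\eta^2/(8\tau n)}$.

For the second, let $X_i=v_iv_i^\top$. Since $\mathbb E\|G_i\|^2G_iG_i^\top=(n+2)I$, we have
$$\sum_i\mathbb EX_i=I,\qquad\sum_i\mathbb EX_i^2\preceq\tau(n+2)I.$$
The inequalities $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\log x\le x-1$ give
$$\log\mathbb Ee^{-\theta X_i}\preceq-\theta\,\mathbb EX_i+\tfrac{\theta^2}2\mathbb EX_i^2.$$
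Take $t=1-\eta/2$ and $\theta=\eta/(2\tau(n+2))$. The second condition then fails with probability at most $n^2e^{-\eta^2/(8\tau(n+2))}$. ∎

### B.4 Proof of Theorem 4.3

**A Chebyshev inequality.** Let $\mathsf T_{2T+1}$ be the Chebyshev polynomial of the first kind. Define $p_\star\in\mathcal P_T$ by
$$\sqrt{\lambda/\beta}\;p_\star(\lambda)=\frac{(-1)^T}{2T+1}\mathsf T_{2T+1}\big(\sqrt{\lambda/\beta}\big),$$
and put $\Lambda=\beta/(2T+1)^2$. Then $\lambda p_\star(\lambda)^2\le\Lambda$ on $[0,\beta]$. Equality holds at the nodes $\lambda_j=\beta\cos^2\frac{j\pi}{2T+1}$, $0\le j\le T$.

Let $l_j$ be the Lagrange basis for these nodes. Both $l_j(0)$ and $p_\star(\lambda_j)$ have sign $(-1)^{T-j}$. Interpolating $p_\star$ at zero therefore shows that the weights $\omega_j=|l_j(0)|\sqrt{\Lambda/\lambda_j}$ sum to $1$. Interpolating any $p\in\mathcal P_T$ gives $\sqrt\Lambda\le\sum_j\omega_j\sqrt{\lambda_j}\,|p(\lambda_j)|$. By Cauchy–Schwarz,
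$$\sum_j\omega_j\lambda_jp(\lambda_j)^2\ge\Lambda. \tag{8}$$

**Upper bounds.** Put $\sigma=\Delta/\mu$ and $\bar w=R^2/(R^2+\sigma^2d)$. Start from $z=\bar w(\hat x+\sigma g)$. Any post-processing of $z$ is certified. We have
$$\mathbb E\|(\bar w-1)u+\bar w\sigma g\|^2\le R_{\rm eff}^2,\qquad\bar w\sigma\le R_{\rm eff}/\sqrt d.$$
Hence, with probability at least $1-e^{-\ell^2/2}$,
$$\|z-u\|\le D:=R_{\rm eff}\big(1+(\mu+\ell)/\sqrt d\big).$$
If $\ell\to\infty$ slowly, then $D=(1+o(1))R_{\rm eff}$.

For quadratics, take $T$ gradient steps whose sizes are the reciprocals of the roots of $p_\star$. The loss is at most $\Lambda D^2/2$. For Lipschitz losses, take $T$ subgradient steps of size $D/(L\sqrt n)$ and average the $n$ iterates. The usual telescoping bound gives loss at most $LD/\sqrt n$.

**Lower bounds.** Fix $\eta\in(0,1/2)$. In both constructions, $m\ge\eta d$ and $\|P_Ku\|^2=\eta R^2$. Thus (A1) holds. Draw $O$ and $h$ as in Theorem 3.2, and put
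$$J=(1-w)^2R^2+d\|c\|^2.$$

*Quadratics.* Give $\lambda_j$ multiplicity $\lfloor(1-2\eta)d\omega_j+\eta d/n\rfloor$, and let all other eigenvalues be zero. Give $u$ squared norm $(1-\eta)R^2\omega_j$ in the $j$th eigenspace. Eventually each multiplicity is at least $(1-2\eta)d\omega_j$, and $\tau=O(n/d)$. The derivation of (5) needs only $\tau n\log(n+1)\to0$, which holds here. With (8), it gives
$$f(Y)\ge(1-\eta)(1-2\eta)\,\Lambda J/2\quad\text{with probability }1-o(1).$$

*Lipschitz losses.* Choose projections $P_1,\dots,P_n$ onto mutually orthogonal subspaces of dimension $d'=\lfloor(1-\eta)d/n\rfloor$. Let $K$ be the orthogonal complement of their sum. Take $\|P_iu\|^2=(1-\eta)R^2/n$, and set
$$f(x)=L\max_i\|P_i(x-u)\|.$$
The oracle returns the gradient of the first maximizing term, or zero at a minimizer.

Each of the $T$ gradients lies in one of the $n$ subspaces, so some $P_i$ annihilates all of them. For this $i$, equation (2) gives
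$$P_i(Y-u)=(w-1)P_iu+\sum_jc_jP_ig_j.$$
Apply Lemma 4.2 with $H=P_i$, for which $\tau=1/d'$, and take a union bound over $i$. We obtain
$$f(Y)^2\ge(1-\eta)(1-2\eta)\,L^2J/n\quad\text{with probability }1-o(1).$$

*Bounding $J$.* By Theorem 3.2, with probability bounded away from zero,
$$w\le\Gamma\|c\|,\qquad\text{where }\Gamma=(1+\eta)\frac\mu\Delta+\frac{C\sqrt n}{\sqrt\eta\,R}.$$
On this event, Cauchy–Schwarz gives
$$1\le|1-w|+\Gamma\|c\|\le\sqrt J\,\sqrt{R^{-2}+\Gamma^2/d}.$$
Since $n=o(d)$, the last factor is at most $(1+\eta+o(1))/R_{\rm eff}$. Thus $J\ge R_{\rm eff}^2/(1+\eta+o(1))^2$ with probability bounded away from zero. This event eventually intersects every event of probability $1-o(1)$. Letting $\eta\to0$ proves both lower bounds. ∎
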